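# On Detecting Low-pass Graph Signals from a Small Patch of an Unknown Geometric Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study blind low-pass detection on large geometric graphs whose nodes are uniform on an unknown closed manifold of dimension at least two. All observed nodes lie in one arbitrarily small open patch. Node positions, edges and the filter are unknown. The frequency response is arbitrary on any bounded band, but it must have a regular tail, either of diffusion type or a non-rational power law. We prove that, in the large-graph limit, the covariances on the patch determine the manifold up to scale and all filter gains up to a common factor. They therefore determine whether the filter is K-low-pass, for every K. For power-law tails this holds for every smooth metric. For diffusion tails it holds for every real-analytic metric and for a generic smooth one. On compact families of such models, detection needs numbers of nodes and samples that do not grow with the graph, although our constant is not explicit. We also show that identification can fail for ideal filters and for slightly less regular tails.

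*Index Terms:* graph signal processing, low-pass graph filter, partial observations, geometric graphs, identifiability.

## I. INTRODUCTION

Many methods in graph signal processing (GSP) assume that the data come from a low-pass graph filter. Nguyen and Wai [1] asked whether this assumption can be checked when the graph is unknown and some nodes are hidden. Without structure on the graph the question is ill-posed. Following [2], they take a stochastic block model whose number of blocks equals the cut-off K, and test whether the leading eigenvectors form clusters. Their guarantee favors sharp filters and a large observed fraction. The case K = 1 with full observations is treated in [3]. Other work tests smoothness or estimates the power spectrum on a known graph [4], [5], or learns a graph with few hidden nodes [6].

Sensor networks are often geometric and have no clusters to look for. Their observed nodes may also be confined to one region. This raises the following question: *can the signals on one small patch reveal whether a filter is low-pass with respect to the entire, unseen graph?*

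There are two obstacles. The Laplacian is unknown even on the patch. Moreover, a mode may look weak on the patch either because the filter attenuates it or because it lives mostly on hidden nodes, and only the former bears on the low-pass property. Our contributions are:

- For filters with a regular non-rational tail, we show that the limiting covariances on any patch determine the manifold, its frequencies and the gain at each frequency, up to scale. Diffusion tails require an analytic or generic metric (Theorem 1).
- On compact families of these models, we obtain a detector for any cut-off. It reaches error δ with O(log(1/δ)) nodes and samples, independently of the graph size (Theorem 2).
- We show that the accuracy required of the tail has the best possible exponent, and that ideal filters can be unidentifiable (Theorem 3).

The closest results are in inverse problems. Feizmohammadi, Ghosh, Krupchyk and Uhlmann [7] recover a closed manifold from a *known* fractional power of its Laplacian on an open set where the metric is *known*. We borrow their idea of applying powers of the Laplacian inside that set. The work [8] treats finite sums of fractional powers and, under geometric conditions on the observation set, eigenfunctions with unknown normalization. In our setting the filter, the local metric and the coordinates are all unknown, the patch is unrestricted, and the filter may be a heat kernel at a single time. We also use the commutation of covariance and shift operator from [9], kernel coordinates and analytic continuation in the spirit of [10], and Gromov's reconstruction argument [11].

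Section II formulates the problem and Section III states the results. All proofs are in the appendix.

**Notations.** Manifolds are smooth, closed, connected and of dimension at least two. For a metric $g$, $dv$ is the volume measure and $L\ge0$ is the Laplace–Beltrami operator. Its eigenvalues are $0=\lambda_1<\lambda_2\le\cdots$, with real orthonormal eigenfunctions $\phi_k$. We write $\omega=\sqrt\lambda$. Constants $c>0$ may change from line to line.

## II. PROBLEM STATEMENT

Let $(\mathcal M,g)$ have dimension $d$ and be isometrically embedded in a Euclidean space. Draw $N$ independent uniform points on $\mathcal M$, and join two points when their distance is at most $\epsilon_N$. The graph shift operator is the rescaled normalized Laplacian

$$\mathbf S=2(d+2)\,\epsilon_N^{-2}\,\mathbf L_{\rm norm},$$

whose eigenvalues $\lambda_k^N$ approximate the $\lambda_k$. For a frequency response $h$, the graph signals are

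$$\mathbf y=\sqrt{N/\mathrm{vol}(\mathcal M)}\;h(\mathbf S)\,\mathbf x+\mathbf w,\tag{1}$$

where $\mathbf x\sim\mathcal N(\mathbf 0,\mathbf I)$ and $\mathbf w\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I)$ are independent. The prefactor keeps the power per node of order one. We put $f=h^2$ and call $f(\lambda_k)$ the $k$th *gain*.

**Definition 1** (cf. [1]). The filter is K-low-pass if

$$\eta_K:=\frac{\sup_{k>K}|h(\lambda_k)|}{\min_{k\le K}|h(\lambda_k)|}<1.$$

On the finite graph, $\lambda_k^N$ replaces $\lambda_k$.

A *patch* is a nonempty open set $U\subset\mathcal M$. We observe $M$ independent signals on $n$ nodes chosen uniformly among those in $U$. A *model* is a tuple $\theta=(\mathcal M,g,U,f)$.

**Problem 1.** Given K and the observed signals, decide whether the filter is K-low-pass ($\mathcal T_0$) or not ($\mathcal T_1$). The model, the node positions and the edges are not given.

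## III. LOW-PASS DETECTION FROM A PATCH

As $N\to\infty$, the covariance between two distinct nodes at $x$ and $y$ approaches the kernel of $f(L)$,

$$C(x,y)=\sum_k f(\lambda_k)\,\phi_k(x)\phi_k(y).\tag{2}$$

Since positions are unknown, this kernel is not available as a function. What can be estimated is

$$\mathsf P_\theta^{(n)}:=\text{law of }\big(C(X_i,X_j)\big)_{1\le i<j\le n},\qquad X_i\text{ i.i.d. uniform on }U.$$

The diagonal is omitted, so the noise level plays no role. Algorithm 1 compares an estimate of this law with two candidate families, using the bounded-Lipschitz distance $d_{\rm BL}$.

> **Algorithm 1: Low-pass detection from a patch**
>
> 1. **Input:** observed signals, model families $\Theta_0,\Theta_1$, block size $n_0$.
> 2. Split the observed nodes at random into $\lfloor n/n_0\rfloor$ blocks of size $n_0$.
> 3. For each block, form the vector of off-diagonal sample covariances. Let $\widehat{\mathsf P}$ be the empirical law of these vectors.
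> 4. **Output:** the $\mathcal T_i$ that minimizes $\inf_{\theta\in\Theta_i}d_{\rm BL}(\widehat{\mathsf P},\mathsf P^{(n_0)}_\theta)$.

### A. Identifiability and Performance Analysis

Our condition on the filter restricts only its high frequencies.

**H1.** The function $f\ge0$ is continuous, and for some $\tau\ge0$ and $c>0$,

$$f(\omega^2)=e^{-\tau\omega^2}\big(T(\omega)+O(e^{-c\omega})\big)\quad(\omega\to\infty),\qquad T(\omega)=\sum_{j\ge0}a_j\omega^{-\beta_j}.\tag{3}$$

Here $a_0>0$, the real exponents $\beta_0<\beta_1<\cdots$ are finite in number or tend to infinity, and the series converges absolutely for large $\omega$. If $\tau=0$, we also require that $\beta_0>d$ and that $T(\sqrt\lambda)$ is not a rational function of $\lambda$.

Examples include:

- the diffusion filter $h=e^{-t\lambda}$, multiplied by any nonzero polynomial;
- Matérn spectra $f=(1+\lambda)^{-s}$ with non-integer $s>d/2$;
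- the filters $h=(1+\lambda^s)^{-1}$ with non-integer $s>d/4$.

Each may be changed continuously, in any way, on any bounded band. Thus H1 allows band-pass and notch filters, and the tail does not decide the low-pass property.

Lemma 4 constructs a residual set $\mathcal G(\mathcal M)$ of smooth metrics, that is, a countable intersection of open dense sets in the $C^\infty$ topology. It depends on neither the filter nor the patch.

**H2.** Either $\tau=0$, or $g$ is real-analytic, or $g\in\mathcal G(\mathcal M)$.

**Theorem 1.** *Let $\theta$ satisfy H1 and H2, and let $\theta'=(\mathcal M',g',U',f')$ be any model satisfying H1. Suppose that $\mathsf P^{(n)}_\theta=\mathsf P^{(n)}_{\theta'}$ for all $n$. Then there are $a,b>0$ such that $(\mathcal M',g')$ is isometric to $(\mathcal M,g/a)$ and*

$$\lambda'_k=a\lambda_k,\qquad f'(\lambda_k')=b\,f(\lambda_k)\qquad\text{for all }k.$$

*In particular, $\eta_K(\theta)=\eta_K(\theta')$ for every K.*

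The competing model $\theta'$ may have any dimension, topology and smooth metric. Neither sharpness nor flatness of the filter is assumed.

To return to finite graphs, we use the following condition.

**H3.** The families $\Theta_0,\Theta_1$ consist of models satisfying H1 and H2, on finitely many manifolds. On each manifold, for some $b_0>d$, they are compact when $g$ carries the $C^\infty$ topology, $\mathbf 1_U$ the $L^1$ topology, and $f$ the norm $\sup_\lambda(1+\lambda)^{b_0/2}|f(\lambda)|$. The radius is $\epsilon_N=N^{-\alpha}$ with $1/b_0<\alpha<1/d$.

These families may be infinite-dimensional.

**Theorem 2.** *Assume H3, with $\eta_K<1$ on $\Theta_0$ and $\eta_K>1$ on $\Theta_1$. There are $n_0$ and $c_*$, depending only on the families and on an upper bound for $\sigma^2$, with the following property. If $0<\delta<1$ and*

$$n\ge c_*\log(2/\delta),\qquad M\ge c_*\log(n/\delta),$$

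*then, for every $\theta\in\Theta_0\cup\Theta_1$, the output $\widehat{\mathcal T}$ of Algorithm 1 satisfies*

$$\liminf_{N\to\infty}\ \mathbb P(\widehat{\mathcal T}=\mathcal T_{\rm gnd})\ge1-\delta .$$

*Here $\mathcal T_{\rm gnd}$ is the true hypothesis for the filter on the N-node graph.*

The observed fraction $n/N$ therefore tends to zero, and most of the graph may lie far from every observed node. The constants come from compactness. We give no bound on them and do not claim that Algorithm 1 is computationally efficient.

### B. Limits of Detection

**Theorem 3.** *Let $d\ge2$, and let $U$ be a cap of radius less than $\pi/2$ on the unit sphere $S^d$.*

*(a) Fix $0<\gamma<1$ and replace $O(e^{-c\omega})$ in (3) by $O(e^{-\omega^\gamma})$. Then two filters on $S^d$ with $\tau=0$ have the same kernel on $U\times U$, although $\eta_{d+2}<1$ for one and $\eta_{d+2}>1$ for the other.*

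*(b) An ideal K-low-pass filter on $\mathbb{RP}^d$ and a filter on $S^d$ that is not K-low-pass have the same kernel on $U\times U$, for a suitable K.*

Ideal filters are the most favorable case for the clustering detector of [1]. On a patch they can be unidentifiable, because it is the leakage into high frequencies that carries information about the hidden nodes.

**Conclusions.** Under H1 and H2, blind low-pass detection on geometric graphs is well-posed from any patch and at every cut-off. Our proof does not cover diffusion tails on exceptional non-analytic metrics. Nor does it cover rational tails, where $C$ is essentially a Green's function and the question becomes a Calderón problem for a local operator. Explicit rates and efficient algorithms also remain to be found.

## REFERENCES

[1] H.-S. Nguyen and H.-T. Wai, "On detecting low-pass graph signals under partial observations," arXiv:2405.10001, 2024.

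[2] C. Zhang, Y. He, and H.-T. Wai, "Detecting low pass graph signals via spectral pattern: Sampling complexity and applications," *IEEE Trans. Signal Process.*, 2024.

[3] Y. He and H.-T. Wai, "Identifying first-order lowpass graph signals using Perron Frobenius theorem," *ICASSP*, 2021.

[4] L. Dabush and T. Routtenberg, "Verifying the smoothness of graph signals: A graph signal processing approach," arXiv:2305.19618.

[5] S. P. Chepuri and G. Leus, "Graph sampling for covariance estimation," *IEEE Trans. Signal Inf. Process. Netw.*, 2017.

[6] A. Buciulea, S. Rey, and A. G. Marques, "Learning graphs from smooth and graph-stationary signals with hidden variables," *IEEE Trans. Signal Inf. Process. Netw.*, 2022.

[7] A. Feizmohammadi, T. Ghosh, K. Krupchyk, and G. Uhlmann, "Fractional anisotropic Calderón problem on closed Riemannian manifolds," arXiv:2112.03480.

[8] A. Feizmohammadi, K. Krupchyk, and G. Uhlmann, "Calderón problem for fractional Schrödinger operators on closed Riemannian manifolds," arXiv:2407.16866.

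[9] S. Segarra, A. G. Marques, G. Mateos, and A. Ribeiro, "Network topology inference from spectral templates," *IEEE Trans. Signal Inf. Process. Netw.*, 2017.

[10] M. Lassas, M. Taylor, and G. Uhlmann, "The Dirichlet-to-Neumann map for complete Riemannian manifolds with boundary," *Comm. Anal. Geom.*, 2003.

[11] M. Gromov, *Metric Structures for Riemannian and Non-Riemannian Spaces*, Birkhäuser, 1999.

[12] R. T. Seeley, "Complex powers of an elliptic operator," *Proc. Sympos. Pure Math.*, vol. 10, 1967.

[13] D. Jerison and G. Lebeau, "Nodal sets of sums of eigenfunctions," in *Harmonic Analysis and Partial Differential Equations*, Univ. Chicago Press, 1999.

[14] T. Helin, M. Lassas, L. Oksanen, and T. Saksala, "Correlation based passive imaging with a white noise source," *J. Math. Pures Appl.*, 2018.

[15] B. Kruglikov and V. S. Matveev, "The geodesic flow of a generic metric does not admit nontrivial integrals polynomial in momenta," *Nonlinearity*, 2016.

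[16] N. García Trillos, M. Gerlach, M. Hein, and D. Slepčev, "Error estimates for spectral convergence of the graph Laplacian on random geometric graphs toward the Laplace–Beltrami operator," *Found. Comput. Math.*, 2020.

## APPENDIX A: PROOF OF THEOREM 1

**Additional notations.** Primes refer to $\theta'$. We identify an operator with its kernel. The projector onto $\ker(L-\lambda)$ is $\Pi_\lambda$. For a measure $\nu$ in the variable $\omega$, $f\nu$ denotes its product with $f(\omega^2)$. A *Killing tensor* is a function on $T^*\mathcal M$ that is a quadratic form on each fiber and Poisson-commutes with $|\xi|_g^2$. It is *trivial* if it is a constant multiple of $|\xi|_g^2$.

Besides Weyl's law, elliptic regularity and finite propagation speed, we use the following facts.

- **(F1)** [12] For $\beta>0$, the operators $(1+L)^{-\beta/2}$ and $L^{-\beta/2}$ (set to zero on constants) are classical pseudodifferential operators with principal symbol $|\xi|_g^{-\beta}$. Their full symbols over an open set depend only on $g$ in that set.
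- **(F2)** [13] Let $V$ be open and nonempty. Every combination $u$ of eigenfunctions with eigenvalues at most $\Lambda$ satisfies $\|u\|_{L^2(\mathcal M)}\le ce^{c\sqrt\Lambda}\|u\|_{L^2(V)}$.
- **(F3)** [14] The source-to-solution map of $\partial_t^2+L$, with sources and observations in $(0,\infty)\times V$, determines $(\mathcal M,g)$ up to isometry.
- **(F4)** [15] Smooth metrics with only trivial Killing tensors are dense. The result in [15] is local. This suffices, because a Killing tensor that vanishes on an open set vanishes everywhere.
- **(F5)** A finite signed measure on $[0,\infty)$ with an exponential moment and vanishing even moments is zero. Indeed, its cosine transform is analytic in a strip and has zero Taylor series.
- **(F6)** If $g_s\to g$ smoothly, then $\lambda_k(g_s)/\lambda_k(g)\to1$ uniformly in $k\ge2$, by min–max. Eigenfunctions are bounded in each $C^j$ by a power of $1+\lambda_k$, uniformly in $s$. Hence any choice of eigenbases converges termwise, along a subsequence, to an eigenbasis for $g$.

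For diffusion tails we need two definitions. Let $\mathcal K_m(g)$ be the set of kernels $\sum_k\gamma_k\,\phi_k\otimes\phi_k$, over all orthonormal eigenbases, such that $0\le\gamma_k\le m$ for all $k$ and

$$m^{-1}\le\gamma_k\,e^{\tau\lambda_k}(1+\lambda_k)^{\beta}\le m\qquad(k\ge m)\tag{4}$$

for some $\tau\in[1/m,m]$ and $|\beta|\le m$. Under H1 with $\tau>0$, the kernel (2) lies in some $\mathcal K_m(g)$.

A real differential operator $P$ of order at most two, with smooth coefficients on $V$, *intertwines* $C$ on $V$ if it is formally symmetric for $dv$, satisfies $P1=0$, and

$$P_xC(x,y)=P_yC(x,y)\quad\text{on }V\times V.\tag{5}$$

Such an operator has divergence form, so it is determined by its principal symbol.

By (3) and (F1), $C$ is continuous, and it is smooth off the diagonal. To see the latter when $\tau=0$, subtract enough terms $a_jL^{-\beta_j/2}$ that the remainder has a kernel with any prescribed number of derivatives.

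**Step 1: Recovering coordinates.** The two infinite arrays have the same law, so they can be coupled to be equal. This gives sequences $(x_i)$ and $(x_i')$, equidistributed in $U$ and $U'$, with $C(x_i,x_j)=C'(x'_i,x'_j)$ for all $i\ne j$.

Let $\mathcal R\subset\overline U\times\overline{U'}$ be the set of limit points of the sequence $(x_i,x'_i)$. It is compact and projects onto both factors. By continuity, $C(x,y)=C'(x',y')$ whenever $(x,x'),(y,y')\in\mathcal R$.

If $(x,x')$ and $(x,x'')$ both lie in $\mathcal R$, then $f'(L')(\delta_{x'}-\delta_{x''})$ vanishes on $U'$. Lemma 2 gives $x'=x''$. By symmetry, $\mathcal R$ is the graph of a homeomorphism $J:\overline U\to\overline{U'}$. Any weak limit of the empirical laws of the pairs is supported on $\mathcal R$. Hence $J$ maps the uniform law on $U$ to the uniform law on $U'$.

The sets $V=U\cap J^{-1}(U')$ and $V'=J(V)$ are open and nonempty. Fix $x'\in V'$. The differentials at $x'$ of the functions $C'(\cdot,y')$, for $y'\in V'\setminus\{x'\}$, span the cotangent space. Otherwise a directional derivative of $\delta_{x'}$ would contradict Lemma 2.

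Finitely many of these functions therefore form a chart at $x'$. In this chart the components of $J$ are functions $C(\cdot,J^{-1}y')$, which are smooth near $J^{-1}x'$. The same argument applies to $J^{-1}$, so $J:V\to V'$ is a diffeomorphism.

Identify $V'$ with $V$. Then $dv'$ is a constant multiple of $dv$ on $V$. Replacing $g'$ by $\kappa g'$ and $f'(\lambda)$ by $\kappa^{d/2}f'(\kappa\lambda)$ preserves both $C'$ and H1. We may therefore assume that $dv'=dv$ on $V$, so that

$$\langle f(L)\chi_1,\chi_2\rangle=\langle f'(L')\chi_1,\chi_2\rangle\qquad(\chi_1,\chi_2\in C_c^\infty(V)).\tag{6}$$

It remains to prove the theorem with $a=b=1$. We may shrink $V$ freely.

**Step 2: Recovering the metric on the patch.** It suffices to show that $g'$ is a constant multiple of $g$ on $V$. Equality of the volume measures then gives $g'=g$ there.

In a chart, put $\chi_s=e^{is\xi\cdot x}\chi$ with $\xi\neq0$ and real $\chi\in C_c^\infty(V)$. By (F1),

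$$\langle L^{-\beta/2}\chi_s,\chi_s\rangle=s^{-\beta}\Big(\int|\xi|_g^{-\beta}\chi^2\,dv+o(1)\Big)\qquad(s\to\infty).\tag{7}$$

A multiplier bounded by $c(1+\lambda)^{-\beta/2}$ contributes $O(s^{-\beta})$. Thus $\langle f(L)\chi_s,\chi_s\rangle$ decays faster than every power exactly when $\tau>0$. By (6), $\tau$ and $\tau'$ are both zero or both positive.

*Case $\tau=0$.* The leading terms in (6) give $\beta_0=\beta_0'$ and $a_0|\xi|_g^{-\beta_0}=a'_0|\xi|_{g'}^{-\beta_0}$. Hence $g'=g$ on $V$.

By (F1), the quadratic forms of $L^{-\beta/2}$ and $L'^{-\beta/2}$ at $\chi_s$ now differ by less than any power of $1/s$. If $T-T'$ had a nonzero leading term, (7) would contradict (6). Therefore $T=T'$ as well.

*Case $\tau>0$ and $g\in\mathcal G(\mathcal M)$.* The operator $L'$ intertwines $C'=C$ on $V$. By Lemma 4 it is a constant multiple of $L$, after shrinking $V$.

*Case $\tau>0$ and $g$ analytic.* By Lemma 3, $L'|_V$ extends to a symmetric operator $P$ on $\mathcal M$ that preserves each eigenspace $E$ of $C$. Choose a joint orthonormal eigenbasis,

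$$Cu_k=\gamma_ku_k,\qquad Pu_k=\mu_ku_k.$$

Let $\ell_k$ be the number $\ell_E$ of Lemma 3 for the space containing $u_k$. Then $\gamma_k=f(\ell_k)$ and $|\mu_k|\le c(1+\ell_k)$.

Apply (6) with $\chi_1=P^j\chi=L'^j\chi$ and $\chi_2=\chi$. The two positive measures

$$\sum_k\gamma_k\langle u_k,\chi\rangle^2\delta_{\mu_k}\qquad\text{and}\qquad\sum_\mu f'(\mu)\|\Pi'_\mu\chi\|^2\delta_\mu$$

on $\mathbb R$ have the same moments. Both have an exponential moment, because $\tau,\tau'>0$, so they coincide. Thus every $\mu_k$ with $\gamma_k>0$ is an eigenvalue of $L'$, and for each such eigenvalue $\mu$,

$$\sum_{k:\mu_k=\mu}\gamma_k\,u_k\otimes u_k=f'(\mu)\,\Pi'_\mu\quad\text{on }V\times V.\tag{8}$$

By (F2), the $u_k$ are linearly independent on $V$, and so is any basis of $\ker(L'-\mu)$. The left side of (8) therefore has finitely many nonzero terms, which implies $\mu_k\to\infty$.

Two linearly independent families with the same sum of tensor squares differ by an orthogonal matrix. For large $k$, there is thus a unit eigenfunction $\psi$ of $L'$, with eigenvalue $\mu_k$, such that

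$$\sqrt{\gamma_k}\,u_k=\sqrt{f'(\mu_k)}\,\psi\quad\text{on }V.$$

By (F2), the $L^2(V)$ norms of $u_k$ and $\psi$ lie in $[e^{-c\sqrt{\ell_k}},1]$. Taking logarithms and using (3) gives

$$\tau'\mu_k=\tau\ell_k+O(\sqrt{\ell_k}).$$

Hence $\tau'P-\tau L$ preserves each $E$ and has norm $O(\sqrt{1+\ell_E})$ there. It is therefore bounded from $H^1$ to $L^2$, so its second-order symbol vanishes. This says that $g'$ is a constant multiple of $g$ on $V$.

**Step 3: Separating gain from mass on the patch.** For real $\chi\in C_c^\infty(V)$, put

$$\nu=\sum_\lambda\|\Pi_\lambda\chi\|^2\delta_{\sqrt\lambda},\qquad\nu'=\sum_\lambda\|\Pi'_\lambda\chi\|^2\delta_{\sqrt\lambda}.$$

All moments of these measures are finite. Since $L=L'$ on $V$, finite propagation speed gives

$$\int\cos(t\omega)\,d(\nu-\nu')=0\quad\text{for small }|t|.\tag{9}$$

In particular, $\nu-\nu'$ has vanishing even moments. By (6) with $\chi_1=L^j\chi$ and $\chi_2=\chi$, so does $f\nu-f'\nu'$. We claim that

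$$\nu=\nu'\qquad\text{and}\qquad f\nu=f'\nu'.\tag{10}$$

Suppose first that $\tau=0$. Since $T=T'$, for large $R$ we can write

$$f\nu-f'\nu'=\mathbf 1_{\omega>R}\,T\cdot(\nu-\nu')+\rho,$$

where $\rho$ has an exponential moment. Lemma 1 and (9) give (10).

Suppose now that $\tau>0$. Then (F5) gives $f\nu=f'\nu'$, so $\nu-\nu'=(1-f/f')\nu$ at high frequencies. If $(\tau,T)=(\tau',T')$, the factor $1-f/f'$ is exponentially small, and (F5) gives $\nu=\nu'$.

Otherwise, by (3), this factor has constant sign beyond some $R$. Integrate $\prod_i(\omega^2-\omega_i^2)^2$ against $\nu-\nu'$, where the $\omega_i$ are the atoms in $[0,R]$. The integral is zero, so $\nu-\nu'$ vanishes beyond $R$. Now (F5) applies again, which proves (10).

**Step 4: Conclusion.** Since $\chi$ is arbitrary, for every $\lambda$ we have

$$\Pi_\lambda=\Pi'_\lambda\qquad\text{and}\qquad f(\lambda)\Pi_\lambda=f'(\lambda)\Pi'_\lambda\qquad\text{on }V\times V.$$

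By (F2), the rank of the restricted kernel $\Pi_\lambda$ is the multiplicity of $\lambda$. The spectra therefore agree with multiplicities, and so do the gains.

The wave source-to-solution map has kernel $\sum_\lambda\lambda^{-1/2}\sin(t\sqrt\lambda)\,\Pi_\lambda$, with coefficient $t$ at $\lambda=0$. It is the same on $V$ for both models, and (F3) gives the isometry. ∎

## APPENDIX B: PROOFS OF THEOREMS 2 AND 3

**Proof of Theorem 2.** We use the following consequences of the eigenvalue and eigenvector estimates in [16], for $\epsilon_N=N^{-\alpha}$ with $0<\alpha<1/d$. All degrees are $1+o(1)$ times a common value, so the choice of normalization of the Laplacian does not affect them.

- With probability tending to one, $\lambda_k^N\ge\lambda_k/2$ whenever $\lambda_k\le c\epsilon_N^{-2}$.
- For fixed $k$, $\lambda_k^N\to\lambda_k$ in probability. For a suitable $N$-dependent eigenbasis, the $k$th unit eigenvector times $\sqrt{N/\mathrm{vol}(\mathcal M)}$ approaches $\phi_k$ in mean square over the nodes, in probability.

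The first statement and Weyl's law give

$$\sum_{k>k_0}f(\lambda_k^N)\le c\sum_{k>k_0}k^{-b_0/d}+cN\epsilon_N^{b_0}.$$

The right side tends to zero as $N\to\infty$ and then $k_0\to\infty$. Thus the frequencies above $k_0$ contribute a positive semidefinite matrix with small average diagonal, and hence with small average absolute entry.

The second statement handles the first $k_0$ frequencies. On the $n$ observed nodes, the noiseless covariance therefore differs from $(C(X_i,X_j))$ by $o(1)$ in probability. It also shows that the finite-graph ratio $\eta_K$ converges to $\eta_K(\theta)$. So $\mathcal T_{\rm gnd}=\mathcal T_i$ with probability tending to one when $\theta\in\Theta_i$.

By (F6) and the bound on $f$, the map $\theta\mapsto C$ is continuous into $L^2(\mathcal M\times\mathcal M)$. The kernels are uniformly bounded, by Sobolev embedding. Hence $\theta\mapsto\mathsf P_\theta^{(j)}$ is weakly continuous for every $j$.

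The open sets

$$\{(\theta_0,\theta_1):\mathsf P^{(j)}_{\theta_0}\ne\mathsf P^{(j)}_{\theta_1}\}$$

increase with $j$. By Theorem 1 they cover the compact set $\Theta_0\times\Theta_1$. So one value $j=n_0$ separates all pairs, and the distance between the two families of laws is at least some $\Delta>0$.

The vectors of exact kernel values on the blocks are i.i.d. in a fixed bounded set. The expected $d_{\rm BL}$-error of their empirical law tends to zero uniformly over such distributions. By McDiarmid's inequality, this error is at most $\Delta/8$ with probability at least $1-\delta/2$ once $n\ge c_*\log(2/\delta)$.

By Gaussian concentration and a union bound, passing from the graph covariances to sample covariances moves the empirical law by at most $\Delta/8$. This holds with probability at least $1-\delta/2-o(1)$ once $M\ge c_*\log(n/\delta)$. Passing from the kernel to the graph costs $o(1)$. The total error is below $\Delta/2$, so the output is correct. ∎

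**Proof of Theorem 3.** (a) Take a nonnegative Gevrey function $\varphi$ with integral one and support in $[-r,r]$, such that

$$B(\omega)=\int\varphi(t)\cos(t\omega)\,dt=O(e^{-\omega^\gamma}).$$

Note that $|B|\le1$. Choose $r<\mathrm{dist}(U,-U)$ so small that $B>0$ at the frequencies of degrees 1 and 2.

By finite propagation speed, the kernel of $B(\sqrt L)$ vanishes at distances above $r$. The antipodal map acts as $(-1)^\ell$ on harmonics of degree $\ell$. Hence the multiplier $(-1)^\ell B$ has zero kernel on $U\times U$.

Choose $f_0$ satisfying H1 with $\tau=0$ and $f_0(\omega^2)\ge|B(\omega)|$. For a large constant $A$, arrange that it equals $A+2$ at degree 0, equals $A$ at degrees 1 and 2, and is at most $A-2$ at all higher degrees. Let $\ell(\lambda)\ge0$ solve $\ell(\ell+d-1)=\lambda$, and put

$$f_\pm(\lambda)=f_0(\lambda)\pm\cos(\pi\ell(\lambda))\,B(\sqrt\lambda).$$

The two kernels agree on $U\times U$. Degrees 0 and 1 make up the first $d+2$ frequencies. For $f_-$, their gains exceed $A$ and all other gains are below $A$. For $f_+$, degree 2 has a larger gain than degree 1.

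(b) Keep only degrees 0 and 2, with gain 1 on $\mathbb{RP}^d$ and gain 2 on $S^d$. The kernels agree on $U\times U$. Let K be their common rank. On $\mathbb{RP}^d$ the retained modes are the lowest K. On $S^d$ the lowest K include degree 1, whose gain is zero. ∎

## TECHNICAL LEMMAS

**Lemma 1.** *Let $T$ be as in H1 with $\tau=0$. Let $\nu,\rho$ be finite signed measures on a locally finite subset of $[0,\infty)$. Take $R$ outside this subset and strictly inside the region of absolute convergence of $T$. Assume that:*

1. *$|\nu|$ has all moments, and $v(t)=\int\cos(t\omega)\,d\nu$ vanishes on $[-r,r]$ for some $r>0$;*
2. *$\int e^{c\omega}d|\rho|<\infty$ for some $c>0$;*
3. *$\mathbf 1_{\omega>R}T\nu+\rho$ has vanishing even moments.*

*Then $\nu=\rho=0$.*

*Proof.* Using the principal branch, define

$$F(z)=\sum_ja_jz^{-\beta_j/2},\qquad Q(\zeta)=\frac2\pi\sum_ja_j\sin\frac{\pi\beta_j}2\,\zeta^{-\beta_j},\qquad G(z)=\int\frac{d\nu(\omega)}{\omega^2-z}.$$

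The function $G$ is meromorphic on $\mathbb C$. Cauchy's formula on $\{|z|>R^2\}$, slit along the negative axis, gives for $\omega\ge0$ with $\omega\neq R$

$$\mathbf 1_{\omega>R}T(\omega)=\frac1{2\pi i}\oint_{|z|=R^2}\frac{F(z)\,dz}{\omega^2-z}+\int_R^\infty\frac{\zeta Q(\zeta)\,d\zeta}{\omega^2+\zeta^2}.$$

By assumption 1, $\nu$ has vanishing even moments. Hence $\int\omega^{2k}(\omega^2-z)^{-1}d\nu=z^kG(z)$. Moreover,

$$\zeta G(-\zeta^2)=\hat v(\zeta):=\int_0^\infty e^{-\zeta t}v(t)\,dt=O(e^{-r\zeta}).$$

By Fubini's theorem, assumption 3 becomes

$$\int\omega^{2k}d\rho+\frac1{2\pi i}\oint z^kFG\,dz+(-1)^k\int_R^\infty\zeta^{2k}Q\hat v\,d\zeta=0\qquad(k\ge0).\tag{11}$$

Multiply by $(-1)^ks^{2k}/(2k)!$ and sum. For small complex $s$,

$$\int\cos(s\omega)\,d\rho+\frac1{2\pi i}\oint\cos(s\sqrt z)FG\,dz+\int_R^\infty\cosh(s\zeta)\,Q\hat v\,d\zeta=0.\tag{12}$$

*Case $Q\not\equiv0$.* The function $\zeta^{-\beta}$ is the Laplace transform of $t^{\beta-1}/\Gamma(\beta)$. So $Q\hat v$ is the Laplace transform of a convolution $q$ that vanishes on $[0,r]$ and satisfies $e^{-Rt}q\in L^1$. The last term of (12) equals

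$$\tfrac12\big(e^{Rs}\Psi(s)+e^{-Rs}\Psi(-s)\big),\qquad\Psi(s)=\int_r^\infty\frac{e^{-Rt}q(t)}{t-s}\,dt.$$

In this form, (12) extends to the connected domain

$$\{|\mathrm{Im}\,s|<c\}\setminus\{s\in\mathbb R:|s|\ge r\}.$$

All terms other than the one containing $\Psi(s)$ are holomorphic near $[r,\infty)$. So the Cauchy transform $\Psi$ has no jump there, and Stieltjes inversion gives $q=0$. Thus $Q\hat v=0$, whence $v=0$ and $\nu=0$.

*Case $Q\equiv0$.* Every exponent with $a_j\neq0$ is then an even integer. So $F$ is holomorphic on a neighborhood of $\{|z|\ge R^2\}$, including infinity.

By (12), the cosine transform of $\rho$ is entire of exponential type at most $R$. It is also bounded on $\mathbb R$. By the Paley–Wiener theorem, $\rho$ consists of finitely many atoms in $[0,R)$. Hence $W(z)=\int(z-\omega^2)^{-1}d\rho$ is rational.

Equation (11) now reads $\oint z^k(FG+W)\,dz=0$ for all $k\ge0$. So $FG+W$ extends holomorphically to the disc. If $G\not\equiv0$, then $F$ extends meromorphically to the Riemann sphere and is rational, contrary to H1. Hence $G\equiv0$ and $\nu=0$.

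In both cases, (F5) then gives $\rho=0$. ∎

**Lemma 2.** *Assume H1. If $u$ is a real distribution with finite support and $f(L)u$ vanishes on a nonempty open set $V$, then $u=0$.*

*Proof.* Shrink $V$ to avoid the support of $u$. For real $\chi\in C_c^\infty(V)$, put

$$\nu=\sum_\lambda\langle u,\Pi_\lambda\chi\rangle\,\delta_{\sqrt\lambda}.$$

Its weights decay faster than any power. Its cosine transform $\langle u,\cos(t\sqrt L)\chi\rangle$ vanishes for small $|t|$. The even moments of $f\nu$ are $\langle f(L)u,L^k\chi\rangle=0$.

Hence $f\nu=0$. This follows from (F5) if $\tau>0$, and from Lemma 1 with $\rho=(f-\mathbf 1_{\omega>R}T)\nu$ if $\tau=0$.

For all large $\lambda$, the eigenfunction $\Pi_\lambda u$ thus vanishes on $V$, and so it is zero by (F2). Therefore $u$ is smooth. Having finite support, it is zero. ∎

**Lemma 3.** *Let $g$ be real-analytic, $C\in\mathcal K_m(g)$, and $V$ open and nonempty.*

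*(a) For every $x\in\mathcal M$, the functions $\partial_x^\alpha C(x,\cdot)$, with multi-indices $|\alpha|\le2$, are linearly independent on $V$.*

*(b) Each eigenspace $E$ of $C$ is finite-dimensional and $L$-invariant. If $\ell_E$ is the least eigenvalue of $L|_E$, then $\|(L-\ell_E)|_E\|\le c$, uniformly in $E$.*

*(c) Every $P$ that intertwines $C$ on $V$ extends to a symmetric differential operator on $\mathcal M$ that preserves each $E$. It satisfies $\|P|_E\|\le c(1+\ell_E)$, and its principal symbol is a Killing tensor.*

*Proof.* The function $\sum_k\gamma_k\cosh(s\sqrt{2\lambda_k})\phi_k(x)\phi_k(y)$ solves the analytic elliptic equation $(\partial_s^2-L_x-L_y)u=0$. Setting $s=0$ shows that $C$ is analytic on $\mathcal M\times\mathcal M$.

(a) A linear relation on $V$ extends to $\mathcal M$. It says that $Cu=0$ for a distribution $u$ supported at $x$. Since $\gamma_k>0$ for $k\ge m$, this $u$ is smooth, and hence zero.

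(b) The $\gamma_k$ are eventually positive and tend to zero, so each value occurs finitely often. If $\gamma_k=\gamma_l$ with $k,l\ge m$, then (4) gives

$$\tau|\lambda_k-\lambda_l|\le2\log m+|\beta|\log(1+|\lambda_k-\lambda_l|).$$

This bounds $|\lambda_k-\lambda_l|$. Only finitely many eigenspaces involve an index below $m$.

(c) Let $D=\binom{d+2}2$. For $y_0,\dots,y_D\in V$, consider the determinant whose $i$th row is

$$\big((\partial_x^\alpha C(x,y_i))_{|\alpha|\le2},\ (P_yC)(x,y_i)\big).$$

As a function of $x$, it is an analytic section of a line bundle on $\mathcal M$. It vanishes on $V$ by (5), and hence everywhere. Together with (a), this shows that for every $x\in\mathcal M$ there are unique coefficients $p_\alpha(x)$ with

$$\sum_{|\alpha|\le2}p_\alpha(x)\,\partial_x^\alpha C(x,y)=(P_yC)(x,y)\qquad(y\in V).\tag{13}$$

They are analytic by Cramer's rule, and they define an extension of $P$. The identities $P^*=P$ and $P_xC=P_yC$ extend from $V$ by analyticity. Thus $P$ commutes with $C$ and preserves each $E$.

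The norm bound follows from $\|Pu\|\le c\|(1+L)u\|$ and (b). On $E$ we have $[P,L]=[P,L-\ell_E]$, which has norm $O(1+\ell_E)$. So $[P,L]$ is bounded from $H^2$ to $L^2$, and its third-order symbol vanishes. Up to a constant factor, that symbol is the Poisson bracket of the principal symbols of $P$ and $L$. ∎

**Lemma 4.** *There is a residual set $\mathcal G(\mathcal M)$ of smooth metrics with the following property. Let $g\in\mathcal G(\mathcal M)$ and $C\in\bigcup_m\mathcal K_m(g)$. If $P$ intertwines $C$ on a nonempty open set, then $P$ is a constant multiple of $L$ on some nonempty open subset.*

*Proof.* Fix $m$ and a member $V$ of a countable base of open sets. Call a metric *good* if every operator that intertwines a member of its class $\mathcal K_m$ on $V$ is a constant multiple of its Laplacian. It suffices to show that the good metrics contain an open dense set. We then intersect these sets over $m$ and $V$.

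Having only trivial Killing tensors is an open condition, because the Killing equation is overdetermined elliptic. It is also dense, by (F4). Analytic metrics are dense as well. It is therefore enough to show that an analytic metric $g$ with only trivial Killing tensors has a neighborhood of good metrics.

Suppose not. Then there are $g_s\to g$, kernels $C_s\in\mathcal K_m(g_s)$, and operators $P_s$ that intertwine $C_s$ on $V$ and are not multiples of $L_s$. By (F6) and (4), a subsequence of $C_s$ converges smoothly to some $C\in\mathcal K_m(g)$.

By Lemma 3(a), we can cover $\mathcal M$ by finitely many closed coordinate balls with the following property. For each ball there are $y_1,\dots,y_D\in V$ such that the matrix $(\partial_x^\alpha C(x,y_i))$ is invertible throughout the ball. Let $Y$ be the finite set of all these points. The corresponding matrices for $C_s$ are invertible for large $s$.

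Apply (13) to $C_s$, with $x\in V$ and $y\in Y$. Its right side depends on an intertwining operator only through the vector of its coefficients at $Y$, which we denote by $[\,\cdot\,]_Y$. This vector therefore determines the operator on $V$. Moreover, convergence of these vectors implies smooth convergence of the operators.

Since $L_s$ intertwines $C_s$, we may subtract a multiple of $L_s$ from $P_s$ and rescale, so that $[P_s]_Y$ is a unit vector orthogonal to $[L_s]_Y$. A subsequence then converges to an operator $P$ that intertwines $C$ on $V$. Its vector $[P]_Y$ is a unit vector orthogonal to $[L]_Y$.

By Lemma 3(c), the principal symbol of $P$ extends to a Killing tensor, which must be trivial. Hence $P$ is a multiple of $L$. This contradicts the properties of $[P]_Y$. ∎
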